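# The Worst-Case Convergence Rate of the Conjugate Gradient Method with Diagonal Scaling of Variables

Claude

*Autonomous unpublished manuscript*

## Abstract

Tovbis, Krutikov and Kazakovtsev proposed a diagonal metric built from gradient differences and used it in the gradient and Hestenes–Stiefel methods. For strongly convex functions of $n$ variables with a Lipschitz gradient and condition number $\kappa$, they showed that the gradient version asymptotically needs $O(n\kappa^2)$ iterations per digit of accuracy. The conjugate gradient version was faster in their experiments but received no convergence estimate. In this paper, we determine its worst-case rate, assuming exact line search, a fixed scaling parameter and no lower threshold on the matrix elements. We prove that $O(n^2\kappa^3)$ iterations per digit suffice asymptotically. For all $\kappa\ge C$ and $n\ge C\ln\kappa$, where $C$ depends only on the scaling parameter, we construct a function and a starting point for which $\Omega(n^2\kappa^3)$ iterations per digit are asymptotically necessary, with the identity as the initial matrix. Thus, the estimate for the gradient version cannot be extended to the conjugate gradient version.

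**Keywords:** conjugate gradient method; scaling of variables; metric matrix; convergence rate; lower bound

## 1. Introduction

When a minimization problem is too large for a full metric matrix to be stored, it is natural to combine a diagonal metric with conjugate directions. We study one such combination for a strongly convex function $f(x)$, $x\in R^n$, with a Lipschitz gradient and condition number $\kappa$.

In Ref. [1], the space dilation of Shor's r-algorithm [2] is restricted to the diagonal, following the full-matrix methods of [3]. The resulting metric is used in the gradient method (HG) and in the Hestenes–Stiefel method [4] (HHS). Theorem 3 of [1] gives HG a convergence exponent of order at least $1/(n\kappa^2)$, while HHS is studied only numerically.

Known results on conjugate gradients do not cover HHS. With exact line search, the unscaled Hestenes–Stiefel method coincides with the Polak–Ribière–Polyak method, for which an exponent of order at least $\kappa^{-2}$ is obtained in [5]. In Ref. [6], Knyazev and Lashuk show that suitably chosen variable preconditioners of bounded quality slow the linear conjugate gradient method to the rate of preconditioned steepest descent. Their result is the closest in spirit to ours. In HHS, however, the method generates its own matrices, and no bound on their condition numbers is given in advance.

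The main contribution of this paper is the exact order of the worst-case exponent of HHS. Fix the scaling parameter $\beta\in(0,1)$ and put

$$R(n,\kappa)=\inf_{f,\,x_0}\ \liminf_{k\to\infty}\frac1k\ln\frac{f(x_0)-f^*}{f(x_k)-f^*}.$$

Here $x_k$ is generated with exact line search, $H_0=I$ and no threshold on the matrix elements. We prove that, with $C=C(\beta)$,

$$\frac{(1-\beta)^3}{576\,n^2\kappa^3}\le R(n,\kappa)\le\frac{C}{n^2\kappa^3}.\tag{1}$$

The left inequality always holds. The right one holds for $\kappa\ge C$ and $n\ge C\ln\kappa$.

Several tools come from earlier work. We use the determinant of the metric as in [1]. Prescribing a recurrent trajectory and then fitting a function to it is the approach of Powell [7] and Dai [8], and we do the fitting with the interpolation theorem of [9]. A sequence of shrinking chords in our example is modeled on Halpern's billiard trajectories [10].

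Section 2 states the method, and Section 3 estimates its convergence rate. Section 4 describes trajectories that the method can be made to follow, and Section 5 constructs a slow one. Section 6 discusses the results, and Section 7 concludes.

## 2. Conjugate Gradient Method with a Diagonal Metric Matrix

We write $|y|$ for the Euclidean norm and $|y|_H^2=(y,Hy)$. The diagonal elements of a diagonal matrix $H>0$ are called *weights*. For $y\ne0$, define

$$\mathcal U(H,y)_{ii}=H_{ii}(1-\beta z_i),\qquad z_i=\frac{H_{ii}y_i^2}{|y|_H^2},\qquad \sum_i z_i=1.\tag{2}$$

Let $g_k=\nabla f(x_k)$ and $f_k=f(x_k)$. The following is method (20), (22), (24) of [1].

**Algorithm 1 (HHS)**

1. Choose $x_0$ and a diagonal matrix $H_0>0$. Put $s_0=H_0g_0$.
2. For $k=0,1,\dots$, while $g_k\neq0$, let $x_{k+1}$ minimize $f$ on the line $x_k-\gamma s_k$, put $y_k=g_k-g_{k+1}$, and set

$$s_{k+1}=H_kg_{k+1}+b_ks_k,\qquad b_k=-\frac{(H_kg_{k+1},y_k)}{(s_k,y_k)},\qquad H_{k+1}=\mathcal U(H_k,y_k).\tag{3}$$

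Thus $(g_{k+1},s_k)=0$, $(s_{k+1},y_k)=0$ and $(s_k,y_k)=(s_k,g_k)>0$. Only the line spanned by $s_k$ matters, and multiplying $H_k$ by a positive number does not change the iterates.

**Condition 1.** The function $f$ is $\rho$-strongly convex on $R^n$ and its gradient is $L$-Lipschitz. We put $\kappa=L/\rho$ and $f^*=\min f$.

For $d=x_k-x_{k+1}$, Condition 1 gives $(y_k,d)\ge\rho|d|^2$ and $(y_k,d)\ge|y_k|^2/L$. Hence

$$(s_k,y_k)^2\ge|s_k|^2|y_k|^2/\kappa.\tag{4}$$

## 3. On the Convergence Rate of the Method

Let $m_j$ be the smallest weight of $H_j$, and put

$$\beta'=\frac{\beta}{1-\beta},\qquad \zeta_j=\frac{m_j|y_j|^2}{|y_j|_{H_j}^2}\le1,\qquad \eta_j=\frac{|y_j|}{|g_j|}.$$

Let $k_0=(n/\beta)\ln\operatorname{cond}(H_0)$. In Theorems 1 and 2 we assume $g_0,\dots,g_k\ne0$.

**Theorem 1.** *Algorithm 1 satisfies $\sum_{j<k}\zeta_j\ge(1-\beta)(k-k_0)/n$.*

**Proof of Theorem 1.** The diagonal matrix $\Delta_j=H_{j+1}^{-1}-H_j^{-1}$ has elements $\beta z_i/[(H_j)_{ii}(1-\beta z_i)]$. Therefore

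$$0\preceq\Delta_j\preceq\beta'H_j^{-1},\qquad \Delta_j\preceq\beta'\frac{|y_j|^2}{|y_j|_{H_j}^2}I.\tag{5}$$

The last inequality gives $m_j/m_{j+1}\le1+\beta'\zeta_j$. By (2), $\det H_{j+1}\le e^{-\beta}\det H_j$, so $m_k\le m_0\operatorname{cond}(H_0)e^{-\beta k/n}$. Consequently,

$$\beta'\sum_{j<k}\zeta_j\ge\ln(m_0/m_k)\ge\beta(k-k_0)/n.\qquad\square$$

The next theorem shows that large values of $\zeta_j$ must be paid for by changes of the gradient, possibly at earlier iterations.

**Theorem 2.** *Under Condition 1,*

$$\sum_{j<k}\zeta_j\le\frac{24\kappa}{\sqrt{1-\beta}}\sum_{j<k}\eta_j.$$

**Proof of Theorem 2.** Fix $\tau\in(0,1)$ and put $B=1+4\beta'\kappa$ and $\Theta=4B\kappa/\tau$. Let $P_j$ be the orthogonal projector onto $g_j^\perp$. Define

$$M_j=H_j+\Theta m_jP_{j+1},\qquad M_{-1}=H_0+\Theta m_0P_0,$$

$$S_j=(s_j,H_j^{-1}s_j),\quad U_j=(s_j,M_j^{-1}s_j),\quad T_j=\frac{S_j}{U_j},\quad \tilde T_j=\frac{S_j}{(s_j,M_{j-1}^{-1}s_j)}.$$

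Since $M_{-1}g_0=s_0$, we have $\tilde T_0=1$.

The norm of $P_{j+1}-P_j$ is the sine of the angle between $g_j$ and $g_{j+1}$, so it is at most $\eta_j$. The weights do not increase, and $m_j|\xi|^2\le|\xi|_{H_j}^2$ for every $\xi$. The triangle inequality therefore gives $|\xi|_{M_j}\le(1+\sqrt\Theta\,\eta_j)|\xi|_{M_{j-1}}$, whence

$$T_j\le(1+\sqrt\Theta\,\eta_j)^2\,\tilde T_j.\tag{6}$$

Put $N_j=|g_{j+1}|_{H_j}^2$ and $E_j=(s_j,y_j)^2/|y_j|_{H_j}^2$. By the Cauchy–Schwarz inequality, $E_j\le S_j$ and $b_j^2E_j\le N_j$. Since $M_jg_{j+1}=H_jg_{j+1}$ and $(g_{j+1},s_j)=0$,

$$(s_{j+1},H_j^{-1}s_{j+1})=N_j+b_j^2S_j,\qquad (s_{j+1},M_j^{-1}s_{j+1})=N_j+b_j^2U_j.$$

Apply the first upper bound in (5) to $H_jg_{j+1}$, and the second, together with (4), to $b_js_j$. This gives

$$(s_{j+1},\Delta_js_{j+1})\le2\beta'N_j+2\beta'\kappa b_j^2E_j\le4\beta'\kappa N_j.$$

It follows that

$$\tilde T_{j+1}\le\frac{N_jB+b_j^2U_jT_j}{N_j+b_j^2U_j}.\tag{7}$$

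The right side is a convex combination of $B$ and $T_j$, in which the coefficient of $T_j$ is at most $U_j/E_j$.

Because $s_j\perp g_{j+1}$,

$$U_j=\max_{\xi\ne0}\frac{(P_{j+1}\xi,s_j)^2}{(\xi,M_j\xi)}\le\frac{|s_j|^2}{\Theta m_j}.$$

With (4), this yields $T_j\ge E_j/U_j\ge\Theta\zeta_j/\kappa$. If $\zeta_j>\tau$, the last quantity exceeds $4B$, and (7) gives

$$\max(B,\tilde T_{j+1})\le B+T_j/4\le T_j/2.$$

For every $j$, (7) gives $\max(B,\tilde T_{j+1})\le\max(B,T_j)$.

Let $p(\tau)$ count the indices $j<k$ with $\zeta_j>\tau$. Combining the last two inequalities with (6), we obtain

$$B\le B\,2^{-p(\tau)}\prod_{j<k}(1+\sqrt\Theta\,\eta_j)^2.$$

Hence $p(\tau)\le6\sqrt{B\kappa/\tau}\sum_{j<k}\eta_j$. It remains to use $\sum_{j<k}\zeta_j=\int_0^1p(\tau)\,d\tau$ and $B\le4\kappa/(1-\beta)$. $\square$

**Theorem 3.** *Under Condition 1, Algorithm 1 either terminates at the minimum or satisfies, for all $k>k_0$,*

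$$f_k-f^*\le(f_0-f^*)\exp\left[-\frac{(1-\beta)^3}{576\,n^2\kappa^3}\cdot\frac{(k-k_0)^2}{k}\right].\tag{8}$$

**Proof of Theorem 3.** Exact line search and Condition 1 give $f_j-f_{j+1}\ge|y_j|^2/(2L)$ and $|g_j|^2\ge2\rho(f_j-f^*)$. Thus $f_{j+1}-f^*\le(1-\eta_j^2/\kappa)(f_j-f^*)$. Now use $\sum_{j<k}\eta_j^2\ge(\sum_{j<k}\eta_j)^2/k$ and Theorems 1 and 2. $\square$

## 4. Trajectories That the Method Can Be Made to Follow

### 4.1. Interpolation

Fix $\nu\in(0,1)$ and let $0<c\le1/2$. A *datum* is a triple $(x,g,f)$. A family of data is *$c$-convex* if all its ordered pairs satisfy

$$f_i-f_j-(g_j,x_i-x_j)\ge c\left(|g_i-g_j|^2+\nu^2|x_i-x_j|^2\right).\tag{9}$$

**Theorem 4 ([9], Theorem 4).** *Let $0<\rho<L$. A finite family of data consists of points, gradients and values of a function satisfying Condition 1 if and only if, for all $i,j$, the left side of (9) is at least*

$$\frac{|g_i-g_j|^2/L+\rho|x_i-x_j|^2-2(\rho/L)(g_i-g_j,x_i-x_j)}{2(1-\rho/L)}.$$

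Inequality (9) implies $(g_i-g_j,x_i-x_j)\ge0$. Hence a $c$-convex family is interpolated by a function with $L=1/c$ and $\rho=c\nu^2$. By the Arzelà–Ascoli theorem, this extends to countable families. We use two further observations.

*Short steps.* Suppose $|(y,s)|\ge4c\nu|y||s|>0$. Choose $d$ parallel to $s$ with $|d|=|y|/\nu$ and $(y,d)>0$. Then the data

$$(x,g,f),\qquad (x-d,\ g-y,\ f-(g-y/2,d))\tag{10}$$

are $c$-convex, because both left sides of (9) equal $(y,d)/2\ge2c|y|^2$. We call (10) a *short step* along $s$.

*Stability.* Call a sequence of data *self-similar with period $J$* if

$$(X_{j+J},G_{j+J},F_{j+J})=(X_j/2,\ G_j/2,\ F_j/4).$$

Suppose that it is $c$-convex and its points are distinct. Say that $(x,g,f)$ is $\eta$-close to the $j$-th datum if $|x-X_j|+|g-G_j|\le\eta|X_j|$ and $|f-F_j|\le\eta|X_j|^2$. For small $\eta$, two data that are $\eta$-close to different members of the sequence are $(c/2)$-convex. Indeed, with $r=\max(|X_i|,|X_j|)$, self-similarity bounds $|X_i-X_j|/r$ away from zero, while both sides of (9) change by $O(\eta r^2)$.

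When we perturb such a sequence, we specify the displacements $x_k-x_{k+1}$ and define each point as the sum of all later displacements. Since $\sum_{i\ge j}|X_i|=O(|X_j|)$, small relative errors in the displacements give small relative errors in the points.

### 4.2. Routes

A route is a trajectory of an idealized method in which the coefficient $b_k$ may be chosen freely whenever the metric is left unchanged.

**Definition 1.** A *$c$-route* in $R^d$ consists of data $(X_j,G_j,F_j)$ and diagonal matrices $K_j>0$, $j\ge0$, with $D_j=X_j-X_{j+1}\neq0$, such that:

- **(R1)** The data are $c$-convex and self-similar with period $J\ge2$, and $K_{j+J}=\vartheta K_j$ for some $\vartheta>0$.
- **(R2)** $(G_{j+1},D_j)=0$ and $D_{j+1}\in\operatorname{span}(D_j,K_{j+1}G_{j+1})$.
- **(R3)** Each vertex $j$ is either *free*, with $K_{j+1}=K_j$, or *dilating*, with a vector $Y_j\neq0$ such that
$$K_{j+1}=\mathcal U(K_j,Y_j),\qquad (Y_j,D_j)=0,\qquad |(Y_j,D_{j-1})|\ge c\nu|Y_j||D_{j-1}|.$$
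The types and the vectors $Y_j$ have period $J$.
- **(R4)** Vertices $0$ and $J-1$ are free, $D_0\parallel K_0G_0$, $(G_J,K_{J-1}G_{J-1})\ne0$, and some coordinate of $G_0$ is zero.

By (9) and (R2), the values $F_j$ strictly decrease and $(G_j,D_j)>0$. Hence the points are distinct, and $D_j\parallel K_jG_j+b_j^*D_{j-1}$ for a unique $b_j^*$, $j\ge1$.

**Theorem 5.** *Let a $c$-route in $R^d$ satisfy*

$$3\le d\le n/2,\qquad (1-2\beta/n)^{3J}>\vartheta.\tag{11}$$

*Put $c'=c\sqrt{1-\beta}/16$. There are a function on $R^n$ satisfying Condition 1 with $\kappa=(c'\nu)^{-2}$, a point $x_0$ and a number $c_0>0$ such that Algorithm 1 with $H_0=I$ gives $f_k-f^*\ge c_02^{-k/J}$ for all $k$.*

**Proof of Theorem 5.** We prescribe gradients, each orthogonal to the preceding direction, and let (3) determine the directions and matrices.

Let $e_0$ be the unit vector with equal positive entries in the last $n-d$ coordinates and zeros elsewhere. All vectors will lie in $R^d\oplus\operatorname{span}(e_0)$. The last $n-d$ weights then have a common value $\Lambda$, and one iteration multiplies $\Lambda$ by at least $1-2\beta/n$.

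*Part 1: one edge.* Suppose that the current gradient $g$, direction $s$ and first $d$ weights of $H$ are close to $G_j$, $D_j$ and $K_{j+1}$, and that $(g,e_0)=O(1/\Lambda)$. Write $G=G_{j+1}$. By (R2), we can fix $W\in R^d$ with $(W,D_j)=1$ and $(W,K_{j+1}G)=0$. Put

$$\Pi_s(a)=a-\frac{(a,s)}{(W,s)}W,\qquad \bar G=\Pi_s(G).$$

Arrows in this part denote limits as $\Lambda\to\infty$, with small numbers $\epsilon,\epsilon'>0$ fixed.

In the first iteration, the displacement is the projection of $D_j$ on $s$, the new value is $F_{j+1}$, and the new gradient is $g'=\Pi_s(G+\epsilon e_0)$. Since $Hg'/\Lambda\to\epsilon e_0$, the next direction, suitably normalized, satisfies

$$s'\to s+\sigma e_0,\qquad \sigma=(g,s)/\epsilon.$$

The second iteration is a short step to the gradient $g''=\Pi_{s'}(G+re_0/\Lambda)$, where $r$ is a real parameter and $\Lambda$ has its current value. Then $g''\to\bar G$, $Hg''\to H\bar G+re_0$ and $g'-g''\to\epsilon\Pi_s(e_0)$. Both $s'$ and $g'-g''$ are nearly parallel to $e_0$, so (10) applies. Orthogonality of the next direction to $g'-g''$ gives

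$$s''\to H\bar G+bs+\xi e_0,\qquad \xi=\frac{(s,e_0)(W,H\bar G)}{(W,s)},\qquad b=\frac{\xi-r}{\sigma}.\tag{12}$$

Thus $r$ can be chosen to produce any $b$. In both iterations $z_i=O(1/\Lambda)$ for $i\le d$. If vertex $j+1$ is free, we take $b=b^*_{j+1}$, and the edge is complete.

If vertex $j+1$ is dilating, take $b=1/\epsilon'$, so that $s''$ is nearly parallel to $s$. Make a third iteration, again a short step. Its new gradient is obtained from $g''$ by deleting the $e_0$-component and subtracting $\tau Y_{j+1}$, where $\tau$ is determined by orthogonality to $s''$. The limit of $\tau$ is nonzero and of order $\epsilon'$. By (R3), this short step is $(c/8)$-convex.

The deleted component contributes $O(1/\Lambda)$ to $|y|_H^2$. Hence the first $d$ weights undergo $\mathcal U(\cdot,Y_{j+1})$ up to factors $1+O(1/\Lambda)$. The new direction is close to the line $\operatorname{span}(D_j,K_{j+1}G)\cap Y_{j+1}^\perp$, which is the line of $D_{j+1}$.

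*Part 2: errors do not accumulate.* In period $i$, multiply the vectors by $2^i$ and divide $H$ by $\vartheta^i$, so that all periods obey the same formulas. Measure the error of $H$ by the largest error in the logarithms of its first $d$ weights.

At vertex $J-1$ we make one modification: we choose $b$ so that the limit in (12) is orthogonal to $G_J$. By (R2) and (R4), $(G_J,D_{J-2})\neq0$, so this $b$ exists and is close to $b^*_{J-1}$. At vertex $J$ we then have, in the limit, $\bar G=G_J$ and $b=0$. Since $(W,K_JG_J)=0$, the limit in (12) differs from $K_JG_J$ by at most a constant times the error of $H$. Earlier errors in the direction are thus erased.

A period has finitely many edges, and the limit formulas are continuous. Hence there is $\omega>0$ with the following property. Suppose that $\epsilon$, $\epsilon'$, the errors of $g$ and $s$ at the start of a period, and the error of $H$ during it are at most $\omega$. Then the limit gradients, directions and displacements are close enough to the route for Part 1 and the stability observation to apply.

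Fix $\epsilon\le\omega$. Then fix $\epsilon'\le\omega$ so small that the first and third data at each dilating vertex are $(c/16)$-convex. This is possible because the third datum tends to the second as $\epsilon'\to0$. The limits in $\Lambda$ are uniform over these states. Therefore every period starts with errors at most $\omega$, provided that $\Lambda$ stays sufficiently large and the error of $H$ sufficiently small.

By (11), the normalized $\Lambda$ grows geometrically from period to period. For fixed $Y$, the map $\mathcal U(\cdot,Y)$ in logarithmic coordinates has the Jacobian

$$(1-a_i)\delta_{il}+a_iz_l,\qquad a_i=\frac{\beta z_i}{1-\beta z_i}.$$

Its entries are nonnegative and its rows sum to one, so the map does not increase the error. The error of $H$ is therefore at most its initial value plus a geometric series of terms $O(1/\Lambda)$. By induction, the construction continues forever if the initial errors are small enough and the initial $\Lambda$ is large enough. The resulting data are $(c/16)$-convex.

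*Part 3: starting from $H_0=I$.* Let $Z_0,\dots,Z_p$ be nonzero vectors, consecutive ones having disjoint supports, with $Z_p=G_0$. Put $g_0=\Omega^pZ_0$, and let $g_i$ be $\Omega^{p-i}$ times the projection of $Z_i$ on $s_{i-1}^\perp$. Let $\Omega\to\infty$. Induction in (3) shows that $g_i/\Omega^{p-i}\to Z_i$, that the limit matrices satisfy $H_{i+1}=\mathcal U(H_i,Z_i)$, and that $s_i/\Omega^{p-i}\to H_iZ_i$.

For small $\lambda_0>0$, write

$$\lambda_0(K_0)_{ii}=(1-\beta z_i)(1-\beta)^{k_i},\qquad 0\le z_i<1,$$

with integers $k_i$. For $i=1,\dots,d$, list first the combination of $e_i$ and $e_0$ that produces this $z_i$ in (2), and then the preceding coordinate vector in the cyclic order of $e_1,\dots,e_d$. Next list each $e_i$ another $k_i-1$ times, with no equal neighbors, ending at a coordinate where $G_0$ vanishes. This is possible for small $\lambda_0$, since $d\ge3$ and the $k_i$ tend to infinity with bounded differences. Finally, append $G_0$.

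In the limit, the first $d$ weights become those of $\lambda_0K_0$, while $\Lambda\ge(1-2\beta/n)^d\ge1-\beta$. After division by $\lambda_0$, this is an initial state for Part 2, provided that $\lambda_0$ is small and then $\Omega$ is large.

Whenever a combination of $e_i$ and $e_0$ is used, both weights lie in $[1-\beta,1]$. Thus the cosine of the angle between $Z_i$ and $H_iZ_i$ is at least $\sqrt{1-\beta}$ for all $i<p$. We may therefore define the initial points and values backwards by (10), with consecutive data $2c'$-convex. After dividing vectors by $\Omega^{p-i}$ and values by its square, all data later than the $i$-th tend uniformly to zero. For large $\Omega$, the whole family is consequently $c'$-convex.

Theorem 4 now gives the function. The data tend to zero, so $f^*=0$. Each prescribed point minimizes $f$ on the preceding search line, so Algorithm 1 generates exactly these points. A period takes at least $2J$ iterations and divides the value by four. $\square$

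## 5. Construction of a Slow Trajectory

**Theorem 6.** *There are $c,C_0>0$, depending only on $\beta$, such that for $\nu\le1/C_0$ and $n\ge C_0\ln(1/\nu)$ there is a $c$-route satisfying (11) with $J\ge cn^2\nu^{-6}$.*

The proof occupies Sections 5.1–5.4. Almost all of the function value is carried by one variable $t$, whose weight must be kept small. To reduce that weight once, we first reduce the weights of the coordinates that carry the search direction, using many dilations. This requires motion of total length of order one. We perform it in about $n$ steps almost along a level surface, so that the function decreases by only $O(1/n)$.

Constants in $O(\cdot)$ and $\asymp$ depend only on $\beta$, and $C_0$ is taken sufficiently large.

### 5.1. The Model Function and the Weights

Let $\varphi$ be even, with $\varphi(0)=0$ and $\varphi'(2v)=2\varphi'(v)$. On $[1/2,1]$, choose $\varphi'$ continuous and piecewise linear with positive slopes, with

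$$\varphi'(1/2)=1.45,\qquad \varphi'(1)=2.9,\qquad \int_{1/2}^1\varphi'=3/4.$$

Then $\varphi$ is strongly convex with a Lipschitz derivative. At integer powers of two, $\varphi(v)=v^2$ and $\varphi'(v)=2.9v$.

The coordinates of $R^d$, $d=3m+1$, are $t$ and $m$ cyclically ordered groups. Each group consists of a pair of coordinates and a third coordinate $q$. In the plane of the pair, let $e$ be the unit vector with

$$(e,(1,1))=\nu,\qquad (e,(1,-1))=\sqrt{2-\nu^2},$$

and let $v,v_\perp$ be the components along $e$ and across it. Put

$$\Phi=\frac{\nu^2t^2}{2}+\sum_{\text{groups}}\left(\varphi(v)+\frac{v_\perp^2+q^2}{2}\right).$$

This function is $\nu^2$-strongly convex, has an $O(1)$-Lipschitz gradient, and satisfies $\Phi(X/2)=\Phi(X)/4$. Its data satisfy (9) with an absolute constant.

Let $\Gamma$ be a large absolute constant and $\delta\asymp1/n$ a power of two, both fixed below. Put

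$$\lambda=1-\beta/3,\qquad h_i=\Gamma^2\nu^2\lambda^{i-m}\quad(0\le i\le m),$$

where $m$ is the least integer for which $h_0\ge(\nu\delta)^{-5}$. Then $m=O(\ln(n/\nu))$, so $m\le1/\delta$ and $d\le n/2$. For $i<m$, let $V_i$ be the least power of two not smaller than $\max(\delta,\lambda^{(m-i)/2})$. We have

$$V_i\ge\Gamma\nu/\sqrt{h_i},\qquad V_{m-1}=1,\qquad \sum_{i<m}V_i=O(1).\tag{13}$$

Choose $z\in(1/3,2/3)$ such that, with $z'=(1-z)/3$ and $\mu=1-\beta z$,

$$\lambda^m(1-\beta z')=\mu^m.\tag{14}$$

Such a $z$ exists: the left side is smaller at $z=1/3$, and larger at $z=2/3$, where $\mu\le\lambda^2$.

The route consists of *cycles*, each with one active group. At the start of a cycle, the weights are, up to a common factor, $\nu^4$ for $t$ and $\mu^l(h_0,h_0,Q_0)$ for the $l$-th group after the active one, $0\le l<m$. The number $Q_0$ is chosen last and is very large.

A cycle has $m$ dilations that multiply the active weights by $\lambda$. One further dilation multiplies them by $1-\beta z'$ and the weight of $t$ by $\mu$. By (14), division by $\mu$ then restores the initial pattern with the next group active. We use this normalization in every cycle.

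### 5.2. A Broken Line for the Model Function

We first construct a sequence of exact line searches for $\Phi$. Throughout the first period, $|v|\le1$ and $\nu^{-4}/3\le t\le2\nu^{-4}$. Write $w=\nu^2t$ and $E=\nu^4w^2\asymp1$.

The *active plane* is spanned by $e_t$ and the vector $e$ of the active group. The *slope* of a direction $P=P_te_t+P_ve$ at a point is $A=-wP_t/P_v$. The direction is tangent to the level line exactly when $A=\varphi'(v)$. We use two moves.

*Plane step from $v$ to $v^+$.* Choose the root $t^+$ near $t$ of

$$\nu^2t^+(t^+-t)+\varphi'(v^+)(v^+-v)=0.$$

This is an exact line search, and it decreases $\Phi$ by an amount $\asymp(v^+-v)^2$.

*Chord move from $v$ to $v/2$.* Let $v\in[\delta,1]$ be a power of two. The *chord* from $X=(t,v)$ ends at $X'=(t',v/2)$, where $\Phi(X')=\Phi(X)-10^{-3}\delta v$. Since

$$\nu^2(t'^2-t^2)/2=3v^2/4-10^{-3}\delta v,$$

its slope at either end lies in $[1.49v,1.51v]$. We claim that $X'$ can be reached by $O(v/\delta)$ exact line searches in the plane of the chord and $e_q$, with $q>0$ at all intermediate points and with the last step parallel to $e_q$.

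In this plane $\Phi=\Psi(x)+q^2/2$, where $x$ is the length along the chord and $\Psi''\asymp1$ almost everywhere. From the current point, take the ray of largest slope $dq/dx$, directed toward increasing $x$, that meets the sublevel set lower by $\Delta$. Move to the point of contact. While that level exceeds $\Phi(X')$, this ray exists and touches the set at a point with $q>0$. When a step would pass $X'$ in the coordinate $x$, reduce its decrement so that it ends directly above $X'$. This is possible by continuity. Then descend to $X'$.

Each step other than the last has $dq/dx=-\Psi'(x^+)/q^+$, evaluated at its end. Hence $q$ first rises and then falls. Also $q=O(v)$, so the path has length $O(v)$. Every full step has length at least a constant times $\sqrt\Delta$. There are therefore $O(v/\sqrt\Delta)$ steps, with total decrement $O(v\sqrt\Delta)$. Taking $\sqrt\Delta$ to be a small constant times $\delta$ keeps all the levels used above $\Phi(X')$. This proves the claim.

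**Algorithm 2 (one cycle, starting at $v=\delta$)**

1. Minimize $\Phi$ along $K\nabla\Phi$, where $K$ is the current matrix. The slope is $-E/(2.9\delta h_0)$, so the new $v$ lies in $(-\delta,0)$.
2. For $i=0,\dots,m-1$:
   - 2.1. Make plane steps to $\delta,2\delta,3\delta,\dots,V_i$. Call the last point a *dilation point*.
   - 2.2. Make chord moves until $v=\delta$. Call their ends *reflection points*.
   - 2.3. Minimize $\Phi$ along the next chord. The new $v$ lies in $(\delta/2,\delta)$.
3. Make a plane step to $v=0$, and call this a *transfer point*. Activate the next group. Minimize $\Phi$ along the direction (18) below, whose slope is positive and $\asymp\delta$. The new $v$ is $\asymp\delta$.
4. Make plane steps to some $u\in[\sqrt\delta,1]$ and then to $\delta$. In the last cycle of a period, end at $\delta/2$ instead.

By (13), a cycle has at least $1/\delta$ and at most $O(1/\delta)$ steps. Its decrement is continuous in $u$. It is at most $C_2\delta$ for $u=\sqrt\delta$, with $C_2=C_2(\beta)$, and at least a positive constant for $u=1$.

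Start at $X_0$ with $t=\nu^{-4}$, $v=\delta$ in the first group, and all other components zero. Choose a multiple $M$ of $m$ such that

$$\frac{3\Phi(X_0)}{4M}\in[C_2\delta,\,2C_2\delta].\tag{15}$$

This is possible because $\Phi(X_0)\asymp\nu^{-6}$ and $m\le1/\delta$. In each cycle, choose $u$ so that the decrement equals the number in (15). This keeps $t$ in the stated range. After $M$ cycles the first group is active, $v=\delta/2$ and $\Phi=\Phi(X_0)/4$, so we are at $X_0/2$. Continue by self-similarity.

Attach to each point the gradient and value of $\Phi$, with one exception. At a transfer point of the first period, use the gradient

$$G=we_t-\frac{e'}{h_0\delta},\tag{16}$$

where $e'$ belongs to the next group. Scale this change in later periods. The gradient (16) is still orthogonal to the incoming direction, which is parallel to $e$.

The change preserves (9) with a smaller constant. Indeed, both steps adjacent to a transfer point decrease $\Phi$ by at least a constant times $\delta^2$, and $|\nabla\Phi|=O(\nu^{-2})$ within unit distance of it. Every other point of the broken line is thus at a distance of at least a constant times $\nu^2\delta^2$. The added vector has norm at most $\nu^5\delta^4$, a small fraction of $\nu^2$ times that distance.

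### 5.3. The Turns

We now arrange (R2) and (R3). Let $Q$ be the current weight of the active $q$. The symbol $o(1)$ refers to $Q_0\to\infty$, with everything else fixed.

At an unnamed point of the active plane, the incoming direction and $KG$ span that plane, so a free vertex gives the required turn. At an intermediate point of a chord move, $KG/Q$ tends to a nonzero multiple of $e_q$. A free vertex can therefore set the $q$-component of the direction arbitrarily, changing the others by $o(1)$.

Each named point is replaced by two vertices. Let $G$ be its gradient and $h$ the current weight of the active pair, and put

$$a=\varphi'(v),\qquad N=|G|_K,\qquad p=N/\sqrt Q.$$

The gradients $G^{(1)},G^{(2)}$ of the two vertices differ from $G$ by multiples of $pe_q$ with opposite signs. The direction between them becomes parallel to $e_q$ as $Q\to\infty$, so we join them by a short step (10), of length $o(1)$.

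Below we choose the second turn to cancel the $q$-component of the direction. Changing its coefficient by $o(1)$ gives instead any prescribed finite $q$-component, as needed to begin a chord move.

*Reflection points.* Both vertices are free. Let $P$ be the direction of the incoming chord, let $\psi=(G,P)\ne0$, and take $0<\sigma<1$. At the preceding vertex, turn to $P+\psi e_q/(\sigma p)$, which approximates the required direction $e_q$. Put

$$G^{(1)}=G-\sigma pe_q,\qquad G^{(2)}=G+\sigma pe_q.$$

The incoming direction is orthogonal to $G^{(1)}$. Add to it first $\alpha_1KG^{(1)}$ and then $\alpha_2KG^{(2)}$, where

$$\alpha_1N^2=-\frac{2\psi}{1-\sigma^2},\qquad \alpha_2N^2=-\frac{\psi(1+\sigma^2)}{\sigma^2(1-\sigma^2)}.$$

The first addition gives orthogonality to $G^{(2)}$, and the second cancels the $q$-component. The result is

$$P'=P-\xi\psi KG/N^2,\qquad \xi=\frac{1+3\sigma^2}{\sigma^2(1-\sigma^2)}.$$

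Here $\xi$ takes every value in $[9,\infty)$.

For a direction $P$ of slope $A$, we have $(G,P)=P_v(a-A)$, and the linear functional $EP_v-hawP_t=P_v(E+haA)$ vanishes on $KG$. Consequently, $P'$ has a prescribed slope $A'>0$ if

$$1-\xi=\frac{a-A'}{a-A}\cdot\frac{E+haA}{E+haA'}.$$

In our case $a=2.9v$, $A\in[2.98v,3.02v]$ and $A'\in[1.49v,1.51v]$. The right side is at most $-1.39/0.12<-8$, so a suitable $\sigma$ exists.

*Dilation points.* Here $v=V_i$, $h=h_i$ and $N^2=E+ha^2$. The incoming direction is $P=e-(a/w)e_t$. The first vertex is dilating and the second is free. For $\sigma\ge1$, put

$$Y=h^{-1/2}(1,1)-Q^{-1/2}e_q,\qquad G^{(1)}=G+\sigma pe_q,\qquad G^{(2)}=G-(p/\sigma)e_q.$$

The three nonzero shares in (2) equal $1/3$, so $K^+=\mathcal U(K,Y)$ has the active weights multiplied by $\lambda$. The cosine of the angle between $Y$ and $P$ is at least $\nu/2$.

The direction $P+\alpha KG^{(1)}$ is orthogonal to both $Y$ and $G^{(2)}$ when

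$$\alpha=\frac{\nu}{\sqrt h\,(\sigma N-\nu\sqrt h\,a)}>0.$$

Adding $(\alpha\sigma^2/\lambda)K^+G^{(2)}$ cancels its $q$-component and leaves a direction of slope

$$\frac{a-\alpha E(1+\sigma^2/\lambda)}{1+\alpha ha(1+\sigma^2)}.\tag{17}$$

At $\sigma=1$ we have $\alpha ha\le2\nu$ and, by (13), $\alpha E\le2\sqrt E\,v/\Gamma$. For large $\Gamma$ and small $\nu$, (17) then exceeds $2v$. As $\sigma\to\infty$, $\alpha\sigma^2\to\infty$ and (17) becomes negative. Some $\sigma$ therefore gives the slope of the outgoing chord.

*Transfer points.* Now $h=\Gamma^2\nu^2$, and $G$ is given by (16). The vertex types and the formulas for $G^{(1)},G^{(2)}$ are the same as at a dilation point, but

$$Y=\sqrt z\,\nu^{-2}e_t+\sqrt{z'/h}\,(1,-1)-\sqrt{z'/Q}\,e_q,\qquad \sigma=\frac{\sqrt{zE/z'}}{N}.$$

The shares in (2) are $z,z',z',z'$, as required. The cosine of the angle between $Y$ and the incoming direction $e$ is at least $\nu/(6\Gamma)$.

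The direction $KG^{(1)}$ is orthogonal to both $Y$ and $G^{(2)}$. Adding $\alpha K^+G^{(2)}$ with $\alpha=\sigma^2/(1-\beta z')$ cancels its $q$-component and gives

$$(1+\alpha\mu)\nu^4w\,e_t-(1+\alpha)(\mu/\delta)\,e'.\tag{18}$$

This direction lies in the new active plane, does not depend on $Q$, and has slope between $E\delta$ and $E\delta/\mu$.

### 5.4. Completion of the Construction

**Proof of Theorem 6.** For large finite $Q_0$, carry out the turns of Section 5.3 through one period, starting with $G_0=\nabla\Phi(X_0)$ and the direction $K_0G_0$. We make the conditions of Definition 1 exact as follows.

- At a dilating vertex, determine the new direction by exact orthogonality to $Y$.
- On leaving a named point, set the $q$-component of the direction exactly. In particular, it is zero before a step in the active plane.
- If the incoming direction tends to the $q$-axis, obtain orthogonality of the new gradient by adjusting its $q$-component. Otherwise, correct the gradient along the part of the direction outside the $q$-axis. The two vertices of a named point share their other gradient components.

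There are finitely many steps. By induction, the adjustments of $q$-components are factors $1+o(1)$, and the other corrections are $o(1)$ and lie in coordinates whose weights do not depend on $Q_0$. Thus the directions converge to those computed above. The matrices are exactly those of Section 5.1.

At the last turn, choose the direction orthogonal to $G_0/2$, so that the final gradient needs no correction. Apart from the short steps, take as displacements the projections of those of the broken line on the new directions. Give the first vertex at each point the value of $\Phi$ at the corresponding point of the broken line, and extend everything by self-similarity.

The stability observation gives (R1), with $c=c(\beta)$ and $\vartheta=\mu^M$. Conditions (R2) and (R3) hold by construction. So does (R4), because $G_{J-1}$ and $G_J$ lie, up to $o(1)$, in the active plane and have positive components there.

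Each cycle has at most $C_1/\delta$ vertices, where $C_1=C_1(\beta)$ does not depend on $\delta$. Fix $\delta$ as the power of two in $[20C_1/n,\,40C_1/n)$. Then

$$(1-2\beta/n)^{3C_1/\delta}\ge1-0.3\beta>\mu,$$

which proves (11). Finally, (15) gives $J\ge M/\delta\asymp\nu^{-6}\delta^{-2}\asymp n^2\nu^{-6}$. $\square$

**Theorem 7.** *For every $\beta\in(0,1)$ there is $C>0$ with the following property. If $\kappa\ge C$ and $n\ge C\ln\kappa$, then there are a function on $R^n$ satisfying Condition 1 with $L/\rho=\kappa$, a point $x_0$ and a number $c_0=c_0(n,\kappa,\beta)>0$ such that Algorithm 1 with $H_0=I$ gives*

$$f_k-f^*\ge c_0\exp\left(-\frac{Ck}{n^2\kappa^3}\right),\qquad k=0,1,2,\dots$$

**Proof of Theorem 7.** Take $c$ from Theorem 6, the corresponding $c'$ from Theorem 5, and $\nu=1/(c'\sqrt\kappa)$. Apply Theorem 5 to the route of Theorem 6. $\square$

Theorems 3 and 7 together prove (1).

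## 6. Discussion

The results have the following consequences.

1. On the function of Theorem 7, HG has an exponent of order at least $1/(n\kappa^2)$ by [1], and the unscaled Hestenes–Stiefel method has one of order at least $\kappa^{-2}$ by [5]. HHS is asymptotically slower than these methods by factors of order at least $n\kappa$ and $n^2\kappa$, respectively.

2. Algorithm 1 is invariant under diagonal changes of variables if $H_0$ is transformed accordingly. Hence $\kappa$ in (8) may be replaced by the condition number after any diagonal scaling, and only $k_0$ changes. In this asymptotic sense, the method does eliminate poor scaling.

3. The implementation in Algorithm 2 of [1] also raises every weight to at least $\varepsilon$ times the largest before each update. Theorem 7 does not apply to it with $\varepsilon$ fixed. Indeed, in that case $\operatorname{cond}(H_k)\le1/(\varepsilon(1-\beta))$ for $k\ge1$, and (4) gives $|s_{k+1}|\le2\sqrt\kappa\,|H_kg_{k+1}|$. The squared cosine of the angle between the direction and the gradient is then at least $\varepsilon(1-\beta)/(4\kappa)$, so the exponent is at least $\varepsilon(1-\beta)/(4\kappa^2)$. The threshold therefore changes the worst-case order in both $n$ and $\kappa$.

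The example is a single trajectory on a specially constructed function, and it begins with a finite phase of fast convergence. It makes no claim about typical behavior and does not contradict the experiments in [1].

## 7. Conclusions

With exact line search and no threshold on the weights, the Hestenes–Stiefel method with diagonal space dilation converges linearly on every strongly convex function with a Lipschitz gradient. For fixed $\beta$, $\kappa\ge C(\beta)$ and $n\ge C(\beta)\ln\kappa$, its worst-case asymptotic exponent has the exact order $1/(n^2\kappa^3)$, so only the constant in this exponent can be improved. The exact order in smaller dimensions, the rate on quadratic functions and the effect of inexact line search are not determined here.
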